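# A Sharp Limit on the Benefit of Concave Full Block Scalings in Gain-Scheduling Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much full block scalings can improve on $D/G$-scalings if a plant in linear fractional form depends on arbitrarily fast real parameters in a box. For scalings with the usual concavity constraint, every $\mathcal H_2$-bound certified for a structured plant and controller is also certified by $D/G$-scalings on a box that is smaller by an explicit, sharp factor. This factor depends only on how often a parameter is repeated in the plant, and it equals $\pi/2$ without repetitions. The same sharp factor limits the box on which an $L_2$-gain design with concave dynamic multipliers is feasible, for any controller order and any continuous memoryless scheduling function. A larger factor, equal to $2$ without repetitions, also preserves the gain bound. Without concavity, no such constant exists.

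## 1. Introduction

Design methods for linear parametrically-varying plants that rely on linear matrix inequalities (LMIs) follow two main routes. One samples the parameter set, as in Wu et al. (1996). The other separates the parameters from the dynamics by a linear fractional representation (LFR) and a scaling. This second route has led from $D$-scalings in Packard (1994) and Apkarian and Gahinet (1995), over $D/G$-type scalings in Helmersson (1998) and Scorletti and El Ghaoui (1998), to full block scalings in Scherer (2000, 2001). Dynamic multipliers are available for time-invariant scheduling blocks, see Scherer and Köse (2012).

The step to full block scalings is expensive, since $m$ parameters lead to $2^m$ vertex constraints. Its benefit is usually documented by examples, and we know of no bound on it for rational parameter dependence.

In this work, the parameters vary arbitrarily fast in $[-\rho,\rho]^m$, and each occurs at most $r$ times in a given LFR of the plant. We call a scaling *concave* if it is negative semidefinite in the output of the scheduling block. This constraint justifies the vertex test and is part of the classes in Scherer (2000) and Rösinger and Scherer (2020, 2023). Rösinger and Scherer (2020) solve the corresponding $\mathcal H_2$-problem for structured LFRs by lifting to passivity, and they observe numerically that this beats $D/G$-scalings.

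Our main contribution is the exact size of the largest possible improvement. If $\gamma_l$ and $\gamma_{DG}$ denote the optimal bounds of the two designs, we prove

$$
\gamma_{DG}(\rho)\le\gamma_l(\kappa_r\rho)\quad\text{with}\quad \kappa_r:=\sqrt{\pi}\,\frac{\Gamma(1+r/2)}{\Gamma((1+r)/2)},\tag{1}
$$

and no smaller constant is possible. Here $\kappa_1=\pi/2$, $\kappa_2=2$ and $\kappa_r\sim\sqrt{\pi r/2}$. Without repetitions, the certified box thus grows by less than 58%, whatever the number of parameters or states.

Frequency-dependent concave multipliers do not remove this barrier. For $L_2$-gain synthesis with any continuous memoryless scheduling function, they enlarge the feasible box by at most $\kappa_r$. For a prescribed gain they enlarge it by at most $\kappa_{2r}$, no matter how often the controller uses each parameter.

Finally, we show that concavity is the cause. In the analysis of loop-free LFRs of depth $d$ without repetitions, the largest improvement by unrestricted constant scalings lies between $2d/\pi$ and $4d$.

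The closest earlier result is the matrix cube theorem of Ben-Tal and Nemirovski (2002), extended by Ben-Tal et al. (2003). Its constant was computed and proved sharp by Helton et al. (2019), and $\kappa_r$ is their $\vartheta(2r)$. That theorem concerns *affine* parameter dependence. We observe that lifting makes the constraint on a concave scaling affine for every rational plant. Further arguments are then needed for the controller, whose scheduling block has arbitrary size, and for dynamic multipliers.

**Outline.** Section 2 states the comparison problem. Section 3 develops a rounding procedure and applies it to analysis, and Section 4 contains the synthesis results. The examples in Section 5 establish sharpness. Longer proofs are in the appendices.

**Notation.** We write $\operatorname{He}(A):=A+A^T$, $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $|A|:=\langle A,A\rangle^{1/2}$, and $\operatorname{col}$ stacks its arguments. The spectral norm is $\|A\|$, and $\|A\|_*$ is the sum of the singular values.

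Signals may be *matrices with $N$ columns*. Linear maps then act on each column, and quadratic forms are summed over the columns. The vector $g\in\mathbb R^N$ is standard Gaussian. Recall that $AA^T=BB^T$ implies $B=AO$ with $\|O\|\le1$, where $O$ can be taken orthogonal if $A$ and $B$ have the same size.

## 2. Problem formulation

### 2.1 Plant and controller representations

For $\rho>0$ let $\mathbf V_\rho:=[-\rho,\rho]^m$, and let $\delta(\cdot)$ be any continuous curve in this box. The plant is

$$
\operatorname{col}(\dot x,z,z_p,y)=M\operatorname{col}(x,w,w_p,u),\qquad w=\Delta(\delta)z,\tag{2}
$$

without feedthrough from $u$ to $y$. The matrix $\Delta(\delta)$ is diagonal, its diagonal entries are components of $\delta$, and *each $\delta_i$ occurs at most $r$ times*. We denote by $w_i,z_i$ the rows that belong to $\delta_i$. The controller is

$$
\operatorname{col}(\dot x_c,z_c,u)=K\operatorname{col}(x_c,w_c,y),\qquad w_c=\Delta_c(\delta)z_c,\tag{3}
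$$

with a continuous function $\Delta_c$ of the current parameter value. Its order and the size of $\Delta_c$ are free.

For the closed loop, set $x_e:=\operatorname{col}(x,x_c)$, $w_e:=\operatorname{col}(w,w_c)$, $z_e:=\operatorname{col}(z,z_c)$ and $\Delta_e:=\operatorname{diag}(\Delta,\Delta_c)$. We regard $\dot x_e,z_e,z_p$ as linear functions of the free variable $\xi:=\operatorname{col}(x_e,w_e,w_p)$.

For $\mathcal H_2$-performance only, we require (2), (3) to be *structured* as in Rösinger and Scherer (2020). Both scheduling channels then split into two parts, marked by superscripts, with the following properties:

- $z^1,z_p$ do not depend directly on $w^2,w_p$.
- $z_c^1,u$ do not depend directly on $w_c^2,y$.
- $\Delta_c$ is lower block-triangular with square diagonal blocks.

The number $r$ counts occurrences in both parts.

### 2.2 Analysis conditions with constant scalings

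A scaling is a quadratic form $p(w_e,z_e)$. It is *valid* on $\mathbf V_\rho$ if $p(\Delta_e(\delta)z_e,z_e)\ge0$ for all $z_e$ and $\delta\in\mathbf V_\rho$. It is *concave* if $p(w_e,0)\le0$ for all $w_e$. For a diagonal block of repeated parameters, the class $\mathbf{DG}_\rho$ consists of the valid concave scalings

$$
p(w,z)=\sum_{i=1}^m\big(\rho^2\langle z_i,D_iz_i\rangle-\langle w_i,D_iw_i\rangle+2\langle z_i,G_iw_i\rangle\big),\quad D_i\succ0,\ \ G_i=-G_i^T.
$$

The analysis test in Rösinger and Scherer (2020) guarantees stability and the bound $\gamma$ on the squared $\mathcal H_2$-norm. It asks for a valid $p$ and for $\mathcal X\succ0$, $Z\succ0$ with $\operatorname{tr}(Z)<1$ such that

$$
\begin{aligned}
2\langle x_e,\mathcal X\dot x_e\rangle+p(w_e,z_e)-\gamma|w_p|^2&<0&&\text{for all }\xi\ne0,\\
\langle z_p,Z^{-1}z_p\rangle-\langle x_e,\mathcal Xx_e\rangle+p(w_e,z_e)&<0&&\text{for all }\xi\neq0\text{ with }w_p=0.
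\end{aligned}\tag{4}
$$

We compare three infimal values of $\gamma$, with $\inf\emptyset=\infty$:

- $\gamma_F(\rho)$ is obtained with structured controllers and all concave scalings that are valid on $\mathbf V_\rho$.
- $\gamma_{DG}(\rho)$ is obtained if, in addition, $\Delta_c$ is a diagonal block of repeated parameters and $p\in\mathbf{DG}_\rho$. This is the setting of Rösinger and Scherer (2019) after a Möbius transformation.
- $\gamma_l(\rho)$ is obtained from the lifted synthesis LMIs in Rösinger and Scherer (2020, Section 4).

It is known that

$$
\gamma_l(\rho)\le\gamma_F(\rho)\le\gamma_{DG}(\rho),\tag{5}
$$

see Rösinger and Scherer (2020, Section 3.5; 2023, Lemma 1). The strict sign conditions used there are reached by absorbing $\Delta_c(0)$ into $K$, as in Step 2 of Appendix A, and perturbing $p$.

### 2.3 Analysis conditions with dynamic multipliers

For $L_2$-performance, let $\sigma:=\gamma^{-1}|z_p|^2-\gamma|w_p|^2$ and $v:=\operatorname{col}(w_e,z_e)$. Let $\Pi$ be real-rational, as well as bounded and Hermitian on the imaginary axis. In line with Megretski and Rantzer (1997), we say that $\Pi$ *certifies the gain $\gamma$ on $\mathbf V_\rho$* if the following conditions hold.

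- **(C1)** The closed loop is well-posed and stable for $\delta\equiv0$.
- **(C2)** We have $\int\hat v^*\Pi\hat v\,d\omega\ge0$ whenever $z_e\in L_2[0,\infty)$ and $w_e=\Delta_e(\delta)z_e$ for a continuous curve $\delta$ in $\mathbf V_\rho$.
- **(C3)** We have $v^*\Pi(j\omega)v+\sigma<0$ for all $\omega\in\mathbb R\cup\{\infty\}$ and all complex $\xi\ne0$ with $\dot x_e=j\omega x_e$. For $\omega=\infty$, this constraint means $x_e=0$.

We call $\Pi$ *concave* if its $(w_e,w_e)$-block is negative semidefinite on the imaginary axis. This covers the so-called positive-negative multipliers.

**Problem 1.** Find a factor $\kappa$, as small as possible and depending only on $r$, such that whatever concave scalings or multipliers achieve on $\mathbf V_{\kappa\rho}$ is achieved by constant $D/G$-scalings on $\mathbf V_\rho$.

## 3. Rounding procedure

Lifting expresses strict validity and strict concavity of a scaling matrix $P$ for $\Delta$ as

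$$
\operatorname{He}[P\Delta_l(\delta)]\succ0\ \text{ on the box},\qquad \Delta_l(\delta):=\begin{pmatrix}-I&2\Delta(\delta)\\0&I\end{pmatrix}.
$$

This inequality is affine in $\delta$ with coefficients of rank at most $2r$, so it is a matrix cube problem. We therefore first describe the failure of $D/G$-scalings by matrix-valued parameters, and then replace these by random scalar ones.

### 3.1 Matrix-valued parameters

Call matrices $(w,z)$ with $N$ columns *$\rho$-admissible* if $w_i=z_i\Theta_i$ for all $i$, with symmetric $\Theta_i$ satisfying $\|\Theta_i\|\le\rho$. The following duality is standard, see Meinsma et al. (1997).

**Lemma 2.**

(a) The pair $(w,z)$ is $\rho$-admissible iff $p(w,z)\ge0$ for all $p\in\mathbf{DG}_\rho$.

(b) Let $w,z$ be linear functions and $q$ a quadratic form of a variable $\zeta$. Suppose that $q(\zeta)>0$ for all matrices $\zeta\ne0$ with $\rho$-admissible $(w,z)$. Then $q-p$ is positive definite in $\zeta$ for some $p\in\mathbf{DG}_\rho$.

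**Proof.** (a) Nonnegativity of all $p$ means that $w_iw_i^T\preceq\rho^2z_iz_i^T$ and that $w_iz_i^T$ is symmetric. Admissible pairs have these properties. Conversely, they make $z_i^Ta\mapsto w_i^Ta$ a well-defined symmetric map of norm at most $\rho$ on a subspace of $\mathbb R^N$. By Krein (1947), such a map has a symmetric extension $\Theta_i$ to $\mathbb R^N$ of the same norm.

(b) Otherwise, we separate the convex set of all $q-p$ from the open cone of positive definite forms. This gives a matrix $\zeta\ne0$ with $q(\zeta)\le p(w,z)$ for all $p$. Since $\mathbf{DG}_\rho$ is a cone, $(w,z)$ is admissible and $q(\zeta)\le0$, a contradiction. ∎

### 3.2 Return to scalar parameters

Part (a) of the next lemma is a case of the inequality behind the matrix cube theorem. We include a short proof.

**Lemma 3.**

(a) If a symmetric matrix $B$ has at most $r$ positive and at most $r$ negative eigenvalues, then $\|B\|_*\le\kappa_r\mathbb E|g^TBg|$. This applies to $B=\operatorname{He}(A)$ with $\operatorname{rank}A\le r$.

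(b) If $(w,z)$ is $\rho$-admissible and all $z_i$ have rank at most $r$, there is a Borel function $h:\mathbb R^N\to\mathbf V_{\kappa_r\rho}$ with $w=\mathbb E[\Delta(h(g))\,z\,gg^T]$.

**Proof.** (a) For some $a,b\in\mathbb R^r_{\ge0}$ whose entries sum to $\|B\|_*$, we have

$$
\mathbb E|g^TBg|=f(a,b):=\mathbb E\Big|\sum_{k=1}^r(a_ks_k^2-b_kt_k^2)\Big|
$$

with independent standard Gaussian $s,t\in\mathbb R^r$. The function $f$ is convex. It is invariant under permuting $a$, permuting $b$, and exchanging $a$ with $b$. Averaging over these symmetries gives $f(a,b)\ge\|B\|_*f(\mathbf 1,\mathbf 1)/(2r)$. A rotation of $(s,t)$ shows

$$
f(\mathbf 1,\mathbf 1)=2\,\mathbb E|s^Tt|=2\sqrt{2/\pi}\;\mathbb E|s|=2r/\kappa_r.\tag{6}
$$

If $\operatorname{rank}A\le r$, the form of $\operatorname{He}(A)$ vanishes on a subspace of codimension at most $r$. This gives the eigenvalue count.

(b) Fix $i$. The matrices $\mathbb E[h_i(g)z_igg^T]$ with $|h_i|\le\kappa_r\rho$ form a convex set, which is compact by weak-star compactness in $L_\infty$. By (a), its support function at $L$ satisfies

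$$
\kappa_r\rho\,\mathbb E|g^TL^Tz_ig|\ge\tfrac{\rho}{2}\|\operatorname{He}(L^Tz_i)\|_*\ge\langle L,z_i\Theta_i\rangle .
$$

Hence the set contains $w_i$. ∎

### 3.3 Consequences for dynamic multipliers

The error made by rounding is uncorrelated with $g$, as in the decomposition of Bussgang (1952). A concave multiplier cannot profit from this error at any frequency.

**Lemma 4.** Let a concave $\Pi$ certify the gain $\gamma$ on a box $\mathbf V$, and let $h:\mathbb R^N\to\mathbf V$ be Borel. Then $\sigma<0$ for every matrix $\xi\ne0$ with

$$
\operatorname{He}(\dot x_ex_e^T)\succeq0\quad\text{and}\quad w_e=\mathbb E[\Delta_e(h(g))\,z_e\,gg^T].\tag{7}
$$

**Proof.** **Step 1** (*Rotating the Gaussian vector*). Let $S$ be real and skew-symmetric, with an orthonormal eigenbasis $u_k\in\mathbb C^N$ and eigenvalues $j\omega_k$. We claim

$$
\sum_k(vu_k)^*\Pi(j\omega_k)(vu_k)\ge0.\tag{8}
$$

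Each $g(t):=e^{St}g$ is standard Gaussian. By dominated convergence, (C2) extends to measurable curves. We apply it to $\delta(t)=h(g(t))$ and the input $z_eg(t)$, truncated to $[0,T]$. On this interval, the resulting signal is

$$
vg(t)+\operatorname{col}(e(t),0)\quad\text{with}\quad e(t):=\Delta_e(\delta(t))z_eg(t)-w_eg(t).
$$

By (7) we have $\mathbb E[e(t)g(t)^T]=0$, and hence $\mathbb E[e(t)g^T]=0$.

Now take expectations in (C2). The mixed terms vanish because $vg(\cdot)$ is linear in $g$. The term quadratic in $e$ is nonpositive by concavity. Moreover, the coefficients $u_k^*g$ are uncorrelated with unit variance. If $F_T$ denotes the Fejér kernel, division by $T$ thus gives

$$
\sum_k\int F_T(\omega-\omega_k)\,(vu_k)^*\Pi(j\omega)(vu_k)\,d\omega\ge0 .
$$

The limit $T\to\infty$ yields (8).

**Step 2** (*The case $\operatorname{He}(\dot x_ex_e^T)=0$*). As in Rantzer (1996), write $x_e-\dot x_e=(x_e+\dot x_e)O$ with $O$ orthogonal. After appending a zero column to $\xi$ if necessary, $\ker(I+O)$ has even dimension.

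On this kernel, let $S$ be $\tau$ times a fixed orthogonal skew-symmetric map. On its orthogonal complement, let $S:=(I-O)(I+O)^{-1}$. Letting $\tau\to\infty$, we obtain (8) with $\omega_k=\infty$ for the $u_k$ in the kernel.

Each $\xi u_k$ satisfies the constraint in (C3) at $\omega_k$, and at least one is nonzero. Summing (C3) over $k$ and using (8) gives $\sigma<0$.

**Step 3** (*The general case*). For constant $\delta$, (C2) says that $\Pi(j\omega)$ is nonnegative on the graph of $\Delta_e(\delta)$. By concavity, the same holds for all matrices on the segment from $\Delta_e(0)$ to $\bar\Delta:=\mathbb E\,\Delta_e(h(g))$. By (C3), the loops closed with these matrices are well-posed and have no imaginary eigenvalues. Hence (C1) and continuity show that the state matrix $\bar A$ for $\bar\Delta$ is Hurwitz.

We can therefore choose $x_e'$ with $\operatorname{He}(\bar Ax_e'x_e'^T)=-\operatorname{He}(\dot x_ex_e^T)$. Complete it to $\xi'$ by $w_p'=0$ and $w_e'=\bar\Delta z_e'$, and append the columns of $\xi'$ to $\xi$. Extend $g$ by independent coordinates on which $h$ does not depend. Then (7) persists, its first expression is now zero, and $\sigma$ has not decreased. Step 2 finishes the proof. ∎

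### 3.4 Comparison of scaling classes

**Theorem 5.** Suppose that $\Delta_e=\Delta$ and that a concave $\Pi$ certifies the gain $\gamma$ on $\mathbf V_{\kappa_r\rho}$. Then there are $\mathcal X\succ0$ and $p\in\mathbf{DG}_\rho$ with

$$
2\langle x_e,\mathcal X\dot x_e\rangle+p(w,z)+\sigma<0\quad\text{for all }\xi\ne0.\tag{9}
$$

**Proof.** Otherwise, separation as in Lemma 2 gives a matrix $\xi\ne0$ for which the left side of (9) is nonnegative for all $\mathcal X\succ0$ and all $p$. Hence $\operatorname{He}(\dot x_ex_e^T)\succeq0$, the pair $(w,z)$ is $\rho$-admissible, and $\sigma\ge0$. This contradicts Lemmas 3(b) and 4. ∎

For $m=r=1$, no concave multiplier that is valid for all time-varying gains can thus widen the symmetric sector of the circle criterion by more than a factor $\pi/2$.

If concavity is dropped, constant scalings are lossless for robust quadratic inequalities by the full block $S$-procedure, see Scherer (2001). Bounding their benefit hence requires a matrix cube theorem for nonlinear parameter dependence. We say that $D\in\mathbb R^{m\times m}$ is *loop-free of depth $d$* if the indices split into levels $1,\dots,d$ such that $D_{ji}\ne0$ only if $j$ has a higher level than $i$.

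**Theorem 6.** Let $r=1$ and $z=Cx+Dw$ with $D$ loop-free of depth $d$. Suppose that

$$
q(x,w):=\langle x,Fx\rangle+2\langle x,Bw\rangle>0
$$

whenever $x\ne0$ and $w=\Delta(\delta)z$ with $\delta\in\mathbf V_{4d\rho}$. Then $q-p$ is positive definite for some $p\in\mathbf{DG}_\rho$.

The proof is in Appendix C. For fixed $\mathcal X$, the robust bounded real inequality has this form after a Schur complement.

## 4. Synthesis

Theorem 5 does not settle synthesis, since the controller may repeat each parameter many times or use it nonlinearly. Our main results show that only the repetitions in the plant count.

**Theorem 7.** For every structured plant (2) and every $\rho>0$,

$$
\gamma_l(\rho)\le\gamma_{DG}(\rho)\le\gamma_l(\kappa_r\rho)\le\gamma_F(\kappa_r\rho).
$$

For every $r$ and every $0<\kappa<\kappa_r$, there is a structured plant with $\gamma_F(\kappa)<\infty$ and $\gamma_{DG}(1)=\infty$.

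The middle inequality is proved in Appendix A, the outer ones are (5), and sharpness is shown in Section 5. The proof keeps the controller of the lifted design and changes only its LFR and its scaling.

For $L_2$-performance, introduce the transposed plant

$$
\operatorname{col}(\dot{\tilde x},\tilde z,\tilde z_p,\tilde y)=M^T\operatorname{col}(\tilde x,\tilde w,\tilde w_p,\tilde u),
$$

and set $\tilde\sigma:=\gamma^{-1}|\tilde z_p|^2-\gamma|\tilde w_p|^2$. The $D/G$-synthesis conditions ask for symmetric $X,Y$ and $p,\tilde p\in\mathbf{DG}_\rho$ with

$$
2\langle x,X\dot x\rangle+p(w,z)+\sigma<0\quad\text{if }u=0,\ y=0,\ (x,w,w_p)\ne0,\tag{10}
$$

$$
2\langle\tilde x,Y\dot{\tilde x}\rangle+\tilde p(\tilde w,\tilde z)+\tilde\sigma<0\quad\text{if }\tilde u=0,\ \tilde y=0,\ (\tilde x,\tilde w,\tilde w_p)\ne0,\tag{11}
$$

$$
\begin{pmatrix}X&I\\I&Y\end{pmatrix}\succ0.\tag{12}
$$

These LMIs have polynomial size. If they are feasible, a gain-scheduled controller achieves the gain $\gamma$ on $\mathbf V_\rho$, see Scorletti and El Ghaoui (1998) and Scherer (2001).

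**Theorem 8.** Let (2) be any plant. Suppose that, for some controller (3), a concave multiplier $\Pi$ certifies the gain $\gamma$ on $\mathbf V_{\kappa\rho}$.

(a) If $\kappa=\kappa_{2r}$, then (10)–(12) are feasible for the same $\gamma$.

(b) If $\kappa=\kappa_r$, then (10)–(12) are feasible for some finite gain bound. No smaller constant has this property for all plants.

The proof is in Appendix B, and sharpness is again shown in Section 5.

**Remark 9.** The best constant in (a) lies between $\kappa_r$ and $\kappa_{2r}$, and we have not determined it. Multipliers that exploit rate bounds are not covered. Neither are the partially concave scalings of Iwasaki and Hara (1998), or scheduling blocks with memory.

## 5. Two examples

In both examples we take $z_p=x$ and $y=0$, and $u$ has no effect.

**Sharpness of $\kappa_r$.** Fix $\kappa<\kappa_r$. Let $(U\ V)$ be a uniformly distributed orthogonal matrix with $U,V\in\mathbb R^{2r\times r}$, and let $\Theta:=UV^T+VU^T$. Then $\|\Theta\|=1$, and (6) gives $\mathbb E|x^T\Theta x|=|x|^2/\kappa_r$. By the law of large numbers and compactness of the unit sphere, there are finitely many samples with

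$$
\frac{\kappa}{m}\sum_{i=1}^m|x^T\Theta_ix|<|x|^2\quad\text{for all }x\ne0.\tag{13}
$$

With each $(U_i\ V_i)$ we also include $(V_i\ U_i)$. This preserves (13) and ensures $\frac2m\sum_iU_iU_i^T=I$. Consider the structured plant

$$
\dot x=f+w_p,\qquad f:=\varepsilon\Big(-x+\frac2m\sum_iU_iw_i\Big),\qquad z_i=V_i^Tx.
$$

By (13), we have $\langle x,f\rangle<0$ if $x\ne0$ and $w=\Delta(\delta)z$ with $\delta\in\mathbf V_\kappa$. For small $\varepsilon>0$, compactness even gives $|x+f|<|x|$. The full block $S$-procedure then provides a valid $p$ with

$$
2\langle x,f\rangle+|f|^2+p(w,z)=|x+f|^2-|x|^2+p(w,z)<0\quad\text{for all }(x,w)\ne0.
$$

Setting $x=0$ shows that $p$ is concave. Both $2\langle x,f\rangle+p$ and $p-|x|^2$ are negative definite. Hence (4) holds with $\mathcal X=\lambda I$ and the scaling $\lambda p$ if $\lambda$ and then $\gamma$ are large. Likewise, $p$ certifies a finite $L_2$-gain on $\mathbf V_\kappa$.

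On the other hand, take the matrices $x=I$, $w_i=U_i^T=z_i\Theta_i$, $w_p=0$, and set all controller signals to zero. They are $1$-admissible and give $\dot x=0$. They therefore violate (4), (9) and (10) for all scalings in $\mathbf{DG}_1$, all controllers and all $\gamma$. This proves sharpness in Theorems 5, 7 and 8(b).

**The role of concavity.** Represent $\dot x=-\prod_{i=1}^m(1+\delta_i)x+w_p$ by

$$
z_1=x,\qquad z_{i+1}=z_i+w_i,\qquad \dot x=-z_{m+1}+w_p.
$$

Here $r=1$, and the LFR is loop-free of depth $m$. Since $x^2$ is a Lyapunov function, unrestricted constant scalings certify a finite gain for every $\rho<1$.

Now identify rows of length two with complex numbers. Put $\theta:=\pi/(2m)$, $x:=1$, $w_p:=0$ and $z_{i+1}:=e^{j\theta}\cos\theta\,z_i$. Then $|w_i|=\sin\theta\,|z_i|$ and $\langle x,\dot x\rangle=0$, so $D/G$-scalings fail at $\rho=\sin\theta$.

By Theorem 5, no concave multiplier, constant or dynamic, reaches the radius $\pi^2/(4m)$. Moreover, the factor $4d$ in Theorem 6 cannot be lowered below $2d/\pi$.

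## 6. Conclusion and outlook

For arbitrarily fast parameters in a box, concave full block scalings enlarge the range of $D/G$-scalings by at most the sharp factor $\kappa_r$. Concave dynamic multipliers obey the same limit for the feasibility of an $L_2$-gain design. These statements compare certificates, and the second example shows that all of them can be far from the true margin. Larger improvements require dropping concavity or otherwise leaving the present setting, for instance by changing the LFR of the plant. It remains open to find the exact constant in Theorem 8(a) and to extend Theorem 6 to LFRs with loops.

## Appendix A. Proof of Theorem 7

Let the lifted synthesis LMIs be feasible for $\gamma$ on $\mathbf V_{\kappa_r\rho}$. We show $\gamma_{DG}(\rho)\le\gamma$.

**Step 1** (*The lifted design*). Rösinger and Scherer (2020, Appendix A, sufficiency part) construct a structured controller whose scheduling function $\Delta_c(\delta)=E_0+\sum_i\delta_iE_i$ is affine. They also construct symmetric matrices $\mathcal P,\tilde Q_1,Q_2,Q_3$ and an invertible $\mathcal Y$ with two properties.

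First, (4) holds for suitable $\mathcal X,Z$ with the scaling

$$
p_l:=2\langle\operatorname{col}(w,z,z_c),\mathcal P\operatorname{col}(w,z,w_c)\rangle .
$$

Indeed, these are their lifted inequalities, restricted to signals for which the input and the output of the lifted block both equal $\operatorname{col}(w,z)$.

Second, the affine function $H(\delta)=H_0+\sum_i\delta_iH_i:=\operatorname{He}[\mathcal P\operatorname{diag}(\Delta_l(\delta),\Delta_c(\delta))]$ satisfies, on $\mathbf V_{\kappa_r\rho}$,

$$
\mathcal Y^TH\mathcal Y=\operatorname{diag}\big(\operatorname{He}[\Delta_l\tilde Q_1],\operatorname{He}[Q_2\Delta_l],\operatorname{He}[Q_3\Delta_l]\big)\succ0.\tag{A.1}
$$

This holds because their $\Delta_c$ is chosen to cancel the off-diagonal blocks. In particular, $p_l$ is valid.

**Step 2** (*A diagonal scheduling block*). For each $i$, introduce the controller channel $w_{c,i}=\delta_iz_{c,i}$ with $z_{c,i}:=z_c$, and substitute

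$$
w_c=E_0z_c+\sum_iE_iw_{c,i}.\tag{A.2}
$$

The resulting algebraic loop is uniquely solvable. Indeed, if $x_e,w,w_p$ vanish and $w_c=E_0z_c$, then $y=0$, and $p_l\ge0$ by validity at $\delta=0$. The first inequality in (4) then forces $w_c=0$.

All $E_i$ are lower block-triangular, so the new LFR is again structured. Through (A.2), $p_l$ becomes a quadratic form of $\zeta:=\operatorname{col}(w,z,z_c,w_{c,1},\dots,w_{c,m})$.

**Step 3** (*A $D/G$-scaling*). Let the matrix $\zeta\ne0$ be $\rho$-admissible, which means $w_i=z_i\Theta_i$ and $w_{c,i}=z_c\Theta_i$. Then $U:=\operatorname{col}(w,z,z_c)\ne0$. The definition of $\Delta_l$ and the symmetry of $\Theta_i$ give

$$
p_l(\zeta)=\operatorname{tr}(U^TH_0U)+\sum_i\langle U^TH_iU,\Theta_i\rangle .
$$

Write $U=\mathcal Y\operatorname{col}(U_1,U_2,U_3)$, and let $H^k$ be the $k$-th diagonal block in (A.1). Then $p_l(\zeta)$ is the sum of three expressions of the same form, built from $U_k$ and $H^k$.

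For $i\ge1$, each $B_i^k:=U_k^TH_i^kU_k$ equals $\operatorname{He}(A)$ for some $A$ of rank at most $r$. By Lemma 3(a), the $k$-th expression is at least

$$
\mathbb E\Big[g^TU_k^TH_0^kU_kg-\kappa_r\rho\sum_i|g^TB_i^kg|\Big]=\mathbb E\min_{\delta\in\mathbf V_{\kappa_r\rho}}(U_kg)^TH^k(\delta)U_kg .
$$

This is nonnegative, and it is positive if $U_k\ne0$. Hence $p_l(\zeta)>0$.

Lemma 2(b) yields $p\in\mathbf{DG}_\rho$ for the new closed loop with $p<p_l$ whenever $\zeta\ne0$. With $p_l$, the left sides of (4) are nonpositive. With $p$, they are therefore negative if $\zeta\ne0$. If $\zeta=0$, then $(x_e,w_p)\ne0$ and they are negative by Step 1. Thus (4) holds with $p$. ∎

## Appendix B. Proof of Theorem 8

For (a), assume that (10)–(12) are infeasible. We derive a contradiction from Lemma 4.

**Step 1** (*A certificate of infeasibility*). Separation from the product of three positive definite cones gives matrices $(x,w,w_p)$, $(\tilde x,\tilde w,\tilde w_p)$ and $\operatorname{col}(a,-b)$, not all zero. The first two satisfy the linear constraints in (10) and (11). For all $X,Y,p,\tilde p$, the left sides of (10) and (11) add up to at least $\langle a,Xa\rangle+\langle b,Yb\rangle-2\langle a,b\rangle$.

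Consequently, $(w,z)$ and $(\tilde w,\tilde z)$ are $\rho$-admissible, and

$$
\operatorname{He}(\dot xx^T)=aa^T,\qquad\operatorname{He}(\dot{\tilde x}\tilde x^T)=bb^T,\qquad\sigma+\tilde\sigma+2\langle a,b\rangle\ge0.\tag{B.1}
$$

The second equation provides $T,L$ with $\|(T\ L)\|\le1$ and

$$
\tilde x-\dot{\tilde x}=(\tilde x+\dot{\tilde x})T,\qquad\sqrt2\,b=(\tilde x+\dot{\tilde x})L.\tag{B.2}
$$

**Step 2** (*Joint rounding*). Apply Lemma 3(b) to the pairs $(\operatorname{diag}(w_i,\tilde w_i),\operatorname{diag}(z_i,\tilde z_i))$, where the rank is at most $2r$. For independent standard Gaussian vectors $g,\tilde g$, we obtain $h=h(g,\tilde g)\in\mathbf V_{\kappa_{2r}\rho}$ with

$$
w=\mathbb E[\Delta(h)zgg^T],\qquad\tilde w=\mathbb E[\Delta(h)\tilde z\tilde g\tilde g^T].\tag{B.3}
$$

Averaging $h(g,\tilde g)$ and $h(g,-\tilde g)$ preserves (B.3), so we may assume that $h$ is even in $\tilde g$. Then $\Delta_e(h)$ is even in $\tilde g$ as well, whatever the function $\Delta_c$. All expectations that mix $g$ and $\tilde g$ in (7) hence vanish, and the second relation in (7) can be checked separately on the two column blocks.

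**Step 3** (*An auxiliary closed-loop equation*). Given $F_1,F_2,w_p'$, consider the following square linear system for closed-loop matrices $x_e',w_e'$:

$$
\begin{aligned}
x_e'-\dot x_e'&=(x_e'+\dot x_e')T^T+\operatorname{col}(F_1,0),\\
w_e'&=\mathbb E[\Delta_e(h)z_e'\tilde g\tilde g^T]+\operatorname{col}(F_2,0).
\end{aligned}\tag{B.4}
$$

If $F_1=\sqrt2\,cL^T$ for some matrix $c$, then $\|(T\ L)\|\le1$ implies

$$
\operatorname{He}(\dot x_e'x_e'^T)+\operatorname{diag}(cc^T,0)\succeq0.\tag{B.5}
$$

In particular, let $\xi'$ solve (B.4) for zero data. Then $(0\ \ \xi')$ satisfies (7) and has $\sigma\ge0$, so $\xi'=0$ by Lemma 4. Hence (B.4) is solvable for all data.

Since $\tilde u=0$ and $\tilde y=0$, the plant signals of any solution satisfy

$$
\langle\tilde x,\dot x'\rangle+\langle\tilde w,z'\rangle+\langle\tilde w_p,z_p'\rangle=\langle\dot{\tilde x},x'\rangle+\langle\tilde z,w'\rangle+\langle\tilde z_p,w_p'\rangle .
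$$

By (B.3), (B.4) and $\Delta=\Delta^T$, we have $\langle\tilde z,w'\rangle-\langle\tilde w,z'\rangle=\langle\tilde z,F_2\rangle$. By (B.2) and (B.4),

$$
2\langle\dot{\tilde x},x'\rangle-2\langle\tilde x,\dot x'\rangle=\langle\tilde x+\dot{\tilde x},x'-\dot x'\rangle-\langle\tilde x-\dot{\tilde x},x'+\dot x'\rangle=\langle\tilde x+\dot{\tilde x},F_1\rangle .
$$

Together, these give an identity in which the controller does not appear:

$$
\langle\tilde w_p,z_p'\rangle=\tfrac12\langle\tilde x+\dot{\tilde x},F_1\rangle+\langle\tilde z,F_2\rangle+\langle\tilde z_p,w_p'\rangle.\tag{B.6}
$$

**Step 4** (*The contradiction*). Let $\xi'$ solve (B.4) for $F_1=\sqrt2\,aL^T$, $F_2=0$ and $w_p'=\tilde z_p/\gamma$. By (B.2), the identity (B.6) reads $\langle\tilde w_p,z_p'\rangle=\langle a,b\rangle+|\tilde z_p|^2/\gamma$. The value $\sigma'$ of the performance form at $\xi'$ hence satisfies

$$
\sigma'\ge2\langle\tilde w_p,z_p'\rangle-\gamma|\tilde w_p|^2-|\tilde z_p|^2/\gamma=\tilde\sigma+2\langle a,b\rangle .
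$$

Since $u=0$ and $y=0$, the matrices $(x,w,w_p)$ extend to a closed-loop matrix $\xi$ with zero controller signals. By (B.1) and (B.3)–(B.5), the matrix $(\xi\ \ \xi')$ satisfies (7). Its performance value is $\sigma+\sigma'\ge0$, so it vanishes by Lemma 4.

Thus $(x,w,w_p)=0$ and $\tilde z_p=0$. From (B.1) we get $a=0$ and then $\tilde w_p=0$. Now (B.6), for arbitrary $F_1,F_2$, gives $\tilde x+\dot{\tilde x}=0$ and $\tilde z=0$. By (B.2) and (B.3), $\tilde x$, $b$ and $\tilde w$ vanish too. This contradicts Step 1 and proves (a).

**Step 5** (*Part (b)*). If (10) has no solution with $X\succ0$, separation gives a certificate (B.1) in which $b$ and all variables with a tilde vanish. If (11) has no solution with $Y\succ0$, it gives one in which $a,x,w,w_p$ vanish. In either case the ranks in Step 2 are at most $r$, so Steps 2–4 yield a contradiction with $\kappa_r$ in place of $\kappa_{2r}$.

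Hence (10), (11) hold with $X,Y\succ0$. They remain true if $X,Y,p,\tilde p,\gamma$ are multiplied by $t\ge1$, and (12) holds for large $t$. ∎

## Appendix C. Proof of Theorem 6

We use Grothendieck's inequality: for vectors $e_j,f_i$ in the unit ball of a real Hilbert space,

$$
\sum A_{ji}\langle e_j,f_i\rangle\le K_G\max_{s_j,t_i=\pm1}\sum A_{ji}s_jt_i,
$$

where $K_G<1.783$ by Krivine (1979). Step 2 is in the spirit of the lattice version in Krivine (1974), and Step 3 adapts a covariance argument found in Alon and Naor (2006).

After rescaling $(C,D)$ and transforming $x$, we may assume $\rho=1/(4d)$ and $F=I$. Let $b_i$ be the columns of $B$ and $c_i^T$ the rows of $C$.

**Step 1** (*Splitting by levels*). For a set $S$ of $k\ge1$ levels, let $\sum_S$ run over all $(i_1,\dots,i_k)$ that pick one index from each level of $S$, in increasing order of the levels. Abbreviate $D_{\mathbf i}:=D_{i_ki_{k-1}}\cdots D_{i_2i_1}$ and $\delta_{\mathbf i}:=\delta_{i_1}\cdots\delta_{i_k}$.

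For $w=\Delta(\delta)z$, the form $q$ equals $|x|^2$ plus the sum over all $S$ of $2\sum_SD_{\mathbf i}\delta_{\mathbf i}(c_{i_1}^Tx)(b_{i_k}^Tx)$. Multiply the parameters in each level $s$ by an independent random sign $\epsilon_s$, and average $(1\pm\prod_{s\in S}\epsilon_s)\,q\ge0$. This gives, for all vectors $x$ and $\delta\in\mathbf V_1$,

$$
2\Big|\sum\nolimits_SD_{\mathbf i}\delta_{\mathbf i}(c_{i_1}^Tx)(b_{i_k}^Tx)\Big|\le|x|^2.\tag{C.1}
$$

By Lemma 2(b), it suffices to prove $q>0$ for nonzero matrices $(x,w)$ with $w_i=z_i\Theta_i$ and $\|\Theta_i\|\le\rho$. Since $D$ is loop-free, $x\ne0$, and we normalize $|x|=1$. Then $q$ equals $1$ plus the sum over all $S$ of $2t_S$, where

$$
t_S:=\sum\nolimits_SD_{\mathbf i}\langle\alpha_{i_1}\Theta_{i_1}\cdots\Theta_{i_k},\beta_{i_k}\rangle,\qquad\alpha_i:=c_i^Tx,\quad\beta_i:=b_i^Tx.
$$

**Step 2** (*Iterating Grothendieck's inequality*). For arbitrary rows $\alpha_i,\beta_i$, we claim

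$$
|t_S|\le\rho^kK_G^{k-1}\mu_S,\qquad\mu_S:=\max_{\delta\in\mathbf V_1}\sum\nolimits_SD_{\mathbf i}\delta_{\mathbf i}|\alpha_{i_1}||\beta_{i_k}|.\tag{C.2}
$$

This is clear for $k=1$. For $k\ge2$, write $t_S=\sum_{i,j}D_{ji}\langle\alpha_i\Theta_i,f_j\rangle$. Here $i$ and $j$ run through the first two levels of $S$, and $f_j$ collects the remaining factors. Grothendieck's inequality gives signs $\delta_i$ with

$$
|t_S|\le\rho K_G\sum_j\Big|\sum_iD_{ji}\delta_i|\alpha_i|\Big|\,|f_j|=\rho K_G\sum_j\langle\alpha_j',f_j\rangle,
$$

where $\alpha_j'$ is aligned with $f_j$ and has length $\big|\sum_iD_{ji}\delta_i|\alpha_i|\big|$. The last sum has the form of $t_S$ with $k-1$ levels. Induction gives (C.2), since the signs of the inner sums can be absorbed into the $\delta_j$.

**Step 3** (*Bounding $\mu_S$*). Put $\phi_i:=|\alpha_ig|/|\alpha_i|$ and $\psi_j:=|\beta_jg|/|\beta_j|$, omitting zero rows. These variables have mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. We apply (C.1) to the vector $xg$, absorb the signs of $\alpha_ig$ and $\beta_jg$ into $\delta$, and take expectations.

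For $k=1$, Lemma 3(a) gives $\mathbb E[\phi_i\psi_i]\ge2/\pi$, and hence $2\mu_S\le\pi/2$.

For $k\ge2$, fix the parameters of the intermediate levels at a maximizer in (C.2). Twice the sum in (C.2) then reads $\sum A_{ji}\delta_j\delta_i$, and we obtain $\sum A_{ji}\mathbb E[\psi_j\phi_i]\delta_j\delta_i\le1$ for all signs. Let $\nu\ge2\mu_S$ be the maximum of $\sum A_{ji}\langle e_j,f_i\rangle$ over unit vectors. At a maximizer, Grothendieck's inequality yields

$$
K_G\ge\sum A_{ji}\Big(\frac2\pi+\operatorname{cov}(\psi_j,\phi_i)\Big)\langle e_j,f_i\rangle\ge\frac2\pi\nu-\Big(1-\frac2\pi\Big)\nu .
$$

The last step holds because $\operatorname{cov}(\psi_j,\phi_i)\langle e_j,f_i\rangle$ is an inner product of two tensors of squared norm $1-2/\pi$. Thus $2\mu_S\le3.66K_G$.

**Step 4** (*Summation*). There are at most $d^k/k!$ sets of $k$ levels. With $\eta:=K_G/4<0.446$, we conclude

$$
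q\ge1-\frac\pi8-3.66\,(e^\eta-1-\eta)>0.18 .\qquad\blacksquare
$$
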